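# The Oracle Complexity of Convex Lipschitz Zero-One Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible 0–1 programs whose objective and constraints are convex, $L$-Lipschitz in the Euclidean norm, and given by a first-order oracle. For $36L/\sqrt n\le\varepsilon\le L\sqrt n/2$, we prove that finding an $\varepsilon$-optimal solution takes $2^{\,n-\Theta(\varepsilon\sqrt n/L)}$ oracle calls in the worst case, for deterministic and randomized algorithms alike. We obtain the corresponding result for every $\ell_p$ norm. The cutting plane method and a polynomial-space local search both attain the optimal order of saving in the exponent. The lower bound rests on subsets of the cube that are much denser than error-correcting codes but are equally hard to search.

**Key words:** 0–1 nonlinear programming; Oracle complexity; Cutting planes; Boolean penalty; Error-locating codes

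## 1. Introduction

We study how much information is needed to solve the problem

$$\text{(P):}\qquad f^*=\min\{f(x):\ F_i(x)\le 0,\ i=1,\dots,m,\ \ x\in B^n=\{0,1\}^n\}.$$

Here (P) is feasible, and $f,F_i:R^n\to R$ are convex and $L$-Lipschitz for the $\ell_p$ norm, $1\le p\le\infty$. A point $x\in B^n$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$ and $F_i(x)\le\varepsilon$ for all $i$. Mauricio and Maculan [11] find such a point with logarithmically many evaluations of their Boolean Penalty

$$h(t)=\min_{x\in B^n}\max\{f(x)-t,\,F_1(x),\dots,F_m(x)\}.$$

Each evaluation is itself a convex 0–1 problem. So the underlying question remains: how much of the enumeration of $2^n$ points can be avoided by using convexity, the Lipschitz constant and the tolerance?

For continuous variables, questions of this kind were answered by Nemirovski and Yudin [12]. For $n$ integer variables, oracle lower bounds with a factor $2^n$ are known [1, 2], and outer approximation [5, 6] can need $2^n$ iterations [9]. The bounds in [1, 2] place no Lipschitz condition on the integer directions, so they do not measure what a tolerance gains there. The closest algorithmic result is due to Brakensiek and Guruswami [3], who extend Schöning's random walk [15]. Given a linear program with a 0–1 solution, they find a solution with all coordinates within $\alpha$ of $\{0,1\}$, in time $(2-2\alpha)^n$ up to polynomial factors. We know of no earlier lower bound that matches a saving of this order.

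To state our answer, let $1/p+1/q=1$ and put

$$k=\frac{\varepsilon\,n^{1/q}}{L},\qquad \lambda=\min\{q,\ \log_2(n/k)\}.$$

Let $N_{\rm det}$ and $N_{\rm ran}$ be the numbers of first-order oracle calls that deterministic and randomized algorithms need in the worst case. We prove that, for $36\le k\le n/2$,

$$\tfrac23\,2^{\,n-136\lambda k}-1\ \le\ N_{\rm ran}\ \le\ N_{\rm det}\ \le\ 2^{\,n-\lambda k/72}.\tag{1}$$

In this range, the complexity is therefore as follows.

| Norm | Oracle calls |
|---|---|
| $\ell_\infty$ | $2^{\,n-\Theta(\varepsilon n/L)}$ |
| $\ell_2$ | $2^{\,n-\Theta(\varepsilon\sqrt n/L)}$ |
| $\ell_1$ | $2^{\,n-\Theta((\varepsilon/L)\log(nL/\varepsilon))}$ |

The main contribution is the lower bound. The natural approach hides the optimum at one word of an error-correcting code. This gives $2^{\,n-O(k\log(n/k))}$, and by the sphere-packing bound no choice of code removes the logarithm. By (1), the logarithm is present for $p=1$ and absent for every fixed $p>1$.

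Section 2 constructs the hard problems and proves the lower bound. Section 3 analyses two algorithms that match it. Section 4 treats the evaluation of the Boolean Penalty, the problem of [3], polyhedral approximation, and very large tolerances. Section 5 concludes.

## 2. A family of hard problems

### 2.1. DEFINITIONS

A call to the oracle at any $y\in R^n$ returns the value and one subgradient of each of $f,F_1,\dots,F_m$. An algorithm must work for every choice of subgradients, and all its other computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

Throughout, $0<k\le n/2$. Hence $1\le\lambda\le q$ and $k2^\lambda\le n$.

For $x,c\in B^n$, let $D(x,c)=\{i:x_i\ne c_i\}$, so that $|D(x,c)|$ is the Hamming distance. We write $\oplus$ for addition modulo 2. The *density* of $T\subseteq B^n$ is $|T|/2^n$.

**DEFINITION 2.1.** A *weight* is a vector $w\ge0$ with $\|w\|_q\le n^{1/q}$. For a set $D$ of coordinates, $w(D)=\sum_{i\in D}w(i)$.

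The all-ones vector is a weight. By the power mean inequality, every weight satisfies

$$\sum_{i=1}^n w(i)^\lambda\le n.\tag{2}$$

**DEFINITION 2.2.** A set $S\subseteq B^n$ is *$b$-separated* if for every $c\in B^n$ there is a weight $w_c$ such that

$$\Gamma(c)=\{x\in S:\ w_c(D(x,c))\le k\}$$

has at most $b$ elements.

A code correcting $k$ errors is 1-separated, with all weights equal to the all-ones vector. We will obtain much larger sets by letting $w_c$ depend on $c$.

### 2.2. DENSE SEPARATED SETS

Correcting $s$ errors costs about $s\log(n/s)$ bits of redundancy. The first lemma shows that confining half of them to a small set of coordinates has a cost independent of $n$. Codes that only locate errors go back to Wolf and Elspas [16], and locating an error before correcting it is a known device in coding theory; see, for example, [7].

**LEMMA 1.** *Let $s\ge1$ and $M\ge3$ be integers with $Ms\le n$. There are a set $T\subseteq B^n$ of density at least $(eM)^{-4s}$ and, for each $c\in B^n$, a set $A(c)$ of at most $3n/M$ coordinates, such that*

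$$x\in T,\ \ |D(x,c)|\le s\quad\Longrightarrow\quad |D(x,c)\cap A(c)|\ge\tfrac12|D(x,c)|.\tag{3}$$

*Proof.*

(i) *A set with a small neighbourhood.* Partition the coordinates into $Ms$ blocks $I$, each of size at most $2n/(Ms)$. Put $r_I=\lfloor |I|/M\rfloor$ and $\delta_I(x)=\sum_{i\in I}x_i-r_I$. Let $\delta(x)$ be the vector with entries $\delta_I(x)$, and define

$$Q=\{x\in B^n:\delta(x)=0\},\qquad Q^+=\{x\in B^n:\|\delta(x)\|_1\le2s\}.$$

Every point within Hamming distance $2s$ of $Q$ lies in $Q^+$.

For $r_I\le j\le |I|$ we have $\binom{|I|}{j+1}/\binom{|I|}{j}\le |I|/(r_I+1)<M$. For $j\le r_I$ we have $\binom{|I|}{j}\le\binom{|I|}{r_I}$, since $r_I\le|I|/2$. Thus, for each integer vector $\delta$, at most $M^{\|\delta\|_1}|Q|$ points have $\delta(x)=\delta$. When $\|\delta\|_1\le 2s$, we also have $M^{\|\delta\|_1}\le M^{4s}M^{-\|\delta\|_1}$. Therefore

$$\frac{|Q^+|}{|Q|}\le M^{4s}\sum_{\delta\in Z^{Ms}}M^{-\|\delta\|_1}=M^{4s}\Big(1+\frac2{M-1}\Big)^{Ms}\le M^{4s}e^{3s}.\tag{4}$$

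(ii) *Packing translates.* Declare each $z\in B^n$ a *centre*, independently, with probability $1/|Q^+|$. Put $x$ in $T$ if exactly one centre $z$ satisfies $x\oplus z\in Q^+$, and this centre satisfies $x\oplus z\in Q$. Call it $z(x)$. By (4), each $x$ belongs to $T$ with probability

$$\frac{|Q|}{|Q^+|}\Big(1-\frac1{|Q^+|}\Big)^{|Q^+|-1}\ge\frac{|Q|}{e|Q^+|}\ge(eM)^{-4s}.$$

Fix centres for which $T$ has at least this density. If $x,x'\in T$ are within distance $2s$, then $x\oplus z(x')\in Q^+$, and so $z(x)=z(x')$.

(iii) *Locating the errors.* Fix $c$. If no point of $T$ is within distance $s$ of $c$, put $A(c)=\emptyset$. Otherwise, by (ii), all such points have the same centre $z$.

Call a block $I$ *balanced* if $\delta_I(c\oplus z)=0$. At most $s$ blocks are unbalanced. Let $A(c)$ consist of all coordinates of the unbalanced blocks, together with the coordinates of the balanced blocks at which $c\oplus z$ equals 1. Then

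$$|A(c)|\le s\cdot\frac{2n}{Ms}+\sum_I r_I\le\frac{3n}{M}.$$

Let $x\in T$ be within distance $s$ of $c$. In an unbalanced block, every element of $D(x,c)$ belongs to $A(c)$. In a balanced block, $x\oplus z$ and $c\oplus z$ have equally many ones, so exactly half of the elements of $D(x,c)$ belong to $A(c)$. This proves (3). ∎

We also need the Gilbert–Varshamov bound, in the following form.

**LEMMA 2.** *Let $s\ge0$ and $M\ge1$ be real numbers, with $s=0$ or $n\le Ms$. There is a set of density at least $(eM)^{-2s}$ with at most one point in every Hamming ball of radius $s$.*

*Proof.* For $s=0$, take $B^n$. Otherwise take a maximal set whose pairwise distances exceed $2s$. The balls of radius $2s$ around its points cover $B^n$. Each has size

$$\sum_{j\le2s}\binom nj\le M^{2s}(1+1/M)^n\le(eM)^{2s}.\qquad ∎$$

The next theorem applies Lemma 1 at geometrically decreasing radii. Each level halves the number of errors that can escape the weight, and the costs of the levels form a convergent series.

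**THEOREM 1.** *For $0<k\le n/2$ there is a 1-separated set $S\subseteq B^n$ with $|S|\ge2^{\,n-136\lambda k}$.*

*Proof.* Suppose first that $\lambda=\log_2(n/k)$. Apply Lemma 2 with $s=k$ and $M=2^\lambda$, and use all-ones weights. The density is at least $(e2^\lambda)^{-2k}\ge2^{-5\lambda k}$. From now on, $\lambda=q<\infty$.

(i) *The set.* For $l=0,1,2,\dots$ put

$$s_l=\lfloor 2k/2^l\rfloor,\qquad M_l=\lfloor 2^{(l+1)q+l+4}\rfloor.$$

Let $\nu$ be the first index with $s_\nu=0$ or $M_\nu s_\nu>n$. For $l<\nu$, take $T_l$ and $A_l(\cdot)$ from Lemma 1 with parameters $s_l,M_l$. Take $T_\nu$ from Lemma 2 with parameters $s_\nu,M_\nu$.

The conclusions of both lemmas are preserved by translation: the set $T\oplus z$ goes with the map $c\mapsto A(c\oplus z)$. If $T_0,\dots,T_\nu$ are translated independently and uniformly, the expected density of their intersection is the product of their densities. We may therefore assume that $S=T_0\cap\dots\cap T_\nu$ has density at least $\prod_{l\le\nu}(eM_l)^{-4s_l}$.

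Since $q\ge1$, we have $\log_2(eM_l)\le(2l+6.5)q$. Hence

$$n-\log_2|S|\ \le\ 8kq\sum_{l\ge0}\frac{2l+6.5}{2^l}=136\,qk.$$

(ii) *The weights.* Let $w_c(i)=2^{l+1}$, where $l<\nu$ is the largest index with $i\in A_l(c)$. If there is no such index, let $w_c(i)=1/2$. Since $M_l\ge3\cdot2^{(l+1)q+l+2}$,

$$\frac1n\sum_i w_c(i)^q\le\frac12+\sum_{l<\nu}\frac{3\cdot2^{(l+1)q}}{M_l}\le\frac12+\sum_{l\ge0}2^{-l-2}=1.$$

So $w_c$ is a weight.

(iii) *Separation.* Let $x\in\Gamma(c)$ and $D=D(x,c)$. All entries of $w_c$ are at least $1/2$, so $|D|\le s_0$.

Suppose that $|D|\le s_l$ with $l<\nu$. By (3), at least half of $D$ lies in $A_l(c)$, where the entries of $w_c$ are at least $2^{l+1}$. Thus $k\ge w_c(D)\ge2^l|D|$, which gives $|D|\le s_{l+1}$.

By induction, $|D|\le s_\nu$. At most one point of $T_\nu$ is that close to $c$, so $|\Gamma(c)|\le1$. ∎

### 2.3. THE LOWER BOUND

A separated set turns (P) into an unstructured search, even when the oracle is called at fractional points.

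**LEMMA 3.** *If $S$ is $b$-separated, then $N_{\rm ran}\ge 2|S|/(3b)-1$. This holds already for unconstrained problems with a piecewise linear objective.*

*Proof.*

(i) *The instances.* By finiteness there is $\tau>k$ such that $w_c(D(x,c))\ge\tau$ whenever $c\in B^n$ and $x\in S\setminus\Gamma(c)$. Define the affine functions

$$\ell_c(y)=Ln^{-1/q}\Big(\tau-\sum_i w_c(i)(1-2c_i)(y_i-c_i)\Big).$$

Their gradients have $\ell_q$ norm at most $L$. For $y\in B^n$ the sum equals $w_c(D(y,c))$. Hence

$$\ell_c(c)>\varepsilon,\qquad \ell_c(x)\le0\quad\text{for }x\in S\setminus\Gamma(c).\tag{5}$$

For $x\in S$ define

$$\varphi=\max\big(\{0\}\cup\{\ell_c:c\in B^n\}\big),\qquad \varphi_x=\max\big(\{0\}\cup\{\ell_c: x\notin\Gamma(c)\}\big).$$

These functions are convex and $L$-Lipschitz for $\ell_p$. By (5), $\varphi_x(x)=0$, while $\varphi_x(c)>\varepsilon$ whenever $x\notin\Gamma(c)$. So a point $c$ can be $\varepsilon$-optimal for $\varphi_x$ only if $x\in\Gamma(c)$.

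(ii) *The oracle.* Order the affine pieces, with the zero function first. At $y$, the oracle returns the value and gradient of the first piece that attains the maximum. For $\varphi$, this piece is present in $\varphi_x$ for all but at most $b$ points $x\in S$. Whenever it is present, the answers for $\varphi$ and $\varphi_x$ coincide.

(iii) *Counting.* Take an algorithm making at most $N$ calls, fix its random choices, and run it on $\varphi$. Let $c$ be the output. For all but at most $Nb$ points $x\in S$, the run on $\varphi_x$ is identical. Among these points, $c$ is a correct output for at most $b$.

For uniformly random $x\in S$, the success probability is therefore at most $(N+1)b/|S|$. Averaging over the random choices gives $(N+1)b/|S|\ge2/3$. ∎

Theorem 1 and Lemma 3 give the main result.

**THEOREM 2.** *For $1\le p\le\infty$ and $0<k\le n/2$,*

$$N_{\rm ran}\ge\tfrac23\,2^{\,n-136\lambda k}-1,$$

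*even for unconstrained problems.*

**REMARK 2.1.** Up to a factor $n+1$, the bound also holds for continuously differentiable objectives, where the oracle has no choice of subgradient. Replace each function $\psi$ in Lemma 3 by its Moreau envelope

$$\psi^\eta(y)=\min_z\{\psi(z)+\|y-z\|_2^2/(2\eta)\}.$$

The gradient of $\psi^\eta$ at $y$ is a subgradient of $\psi$ at the minimizer $z$, so the Lipschitz constant is preserved. For small $\eta$, the strict inequalities in (i) still force $x\in\Gamma(c)$ for every $\varepsilon$-optimal $c$.

By Carathéodory's theorem, $\nabla\varphi^\eta(y)$ is a convex combination of the gradients of at most $n+1$ pieces active at $z$. If $\varphi_x$ retains these pieces, its envelope has the same minimizer, value and gradient at $y$. Each call therefore excludes at most $(n+1)b$ instances.

## 3. Matching algorithms

### 3.1. ALGORITHMS

We give two deterministic algorithms. Both call the oracle only at 0–1 points, and both use the switching rule of Polyak [14].

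If $F_i(v)>\varepsilon$ for some $i$, let $g(v)$ be the returned subgradient of one such $F_i$. Otherwise let $g(v)$ be the returned subgradient of $f$. Since $\|g(v)\|_q\le L$, the vector

$$w_v(i)=n^{1/q}|g_i(v)|/L$$

is a weight.

The *best visited point* is one with least $f$ among the queried points satisfying $F_i\le\varepsilon$ for all $i$. It is $\varepsilon$-optimal as soon as any queried point is.

**ALGORITHM 3.1** (cutting planes)

(0) Set $X:=B^n$.

(1) Choose any $v\in X$ and call the oracle at $v$.

(2) Set $X:=\{x\in X:\ \langle g(v),v-x\rangle>\varepsilon\}$.

(3) If $X=\emptyset$, STOP and return the best visited point. Otherwise go to (1).

**REMARK 3.1.** This is the classical scheme behind Kelley's method [10] and outer approximation [5, 6], with an arbitrary rule for choosing the next point. Step 1 requires solving a linear 0–1 feasibility problem. What is new is the bound on the number of iterations.

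The second algorithm needs no master problem. It starts from the following standard covering.

Let $j,\rho\ge1$ be integers with $j(2^\rho-1)\le n$. Choose $j$ disjoint groups of $2^\rho-1$ coordinates. Let $C(j,\rho)$ consist of the points whose restriction to each group is a word of the Hamming code of length $2^\rho-1$ (for $\rho=1$, this code is $\{0\}$). Then $|C(j,\rho)|=2^{\,n-j\rho}$.

Hamming codes are perfect. So each point of $B^n$ arises from a unique point of $C(j,\rho)$ by changing at most one coordinate in each group. The points arising from the same point of $C(j,\rho)$ form a *class*.

**ALGORITHM 3.2** (local search, for $k\ge36$)

(0) Set $j:=\lfloor k/36\rfloor$, $\rho:=\lfloor\log_2(n/j)\rfloor$ and $a:=n/(18j2^\lambda)$.

(1) For each $c\in C(j,\rho)$, run Search$(c,j)$.

(2) Return the best visited point.

The procedure Search$(v,d)$ is:

(a) Call the oracle at $v$. If $d=0$, return.

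(b) Sort the coordinates by nonincreasing $|g_i(v)|$.

(c) For each $t=1,\dots,d$ and each $t$-element subset of the first $\min\{n,\lfloor at\rfloor\}$ coordinates, flip this subset in $v$ to obtain $v'$, and run Search$(v',d-t)$.

**REMARK 3.2.** Local search from a covering code is the strategy of Dantsin et al. [4] for satisfiability. They branch on a short violated clause. A subgradient may have full support, so we branch on several coordinates at once. Apart from reading the oracle's answers, the memory and the arithmetic work per call are polynomial in $n$.

### 3.2. CONVERGENCE ANALYSIS

Fix an optimal solution $x^*$ of (P). Both analyses start from the same inequality.

**LEMMA 4.** *If $v\in B^n$ is not $\varepsilon$-optimal, then $\langle g(v),v-x^*\rangle>\varepsilon$ and $w_v(D(v,x^*))>k$.*

*Proof.* If $g(v)$ comes from $F_i$, the inner product is at least $F_i(v)-F_i(x^*)>\varepsilon$. Otherwise $f(v)>f^*+\varepsilon$, and the inner product is at least $f(v)-f^*>\varepsilon$. The second assertion follows from

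$$|\langle g(v),v-x\rangle|\le\frac{\varepsilon}{k}\,w_v(D(v,x)),\qquad x\in B^n.\tag{6}$$

∎

The following theorem bounds the length of every run of the cutting plane method. Its averaging argument is in the spirit of the counting of isolated solutions by Paturi, Pudlák and Zane [13].

**THEOREM 3.** *For $0<k\le n/2$, Algorithm 3.1 returns an $\varepsilon$-optimal solution after at most $2^{\,n+1-\lfloor\lambda\rfloor\lfloor k/8\rfloor}$ calls, whatever choices are made in Step 1.*

*Proof.* Each iteration removes $v$ from $X$, so there are at most $2^n$ iterations. Some iteration removes $x^*$, and by Lemma 4 its point $v$ is $\varepsilon$-optimal.

Put $j=\lfloor k/8\rfloor$ and $\rho=\lfloor\lambda\rfloor$. We may assume $j\ge1$. Fix a run, with $N$ visited points. Since $j2^\rho\le n$, we can choose the groups of $C(j,\rho)$ uniformly at random. Let $G$ be their union.

Call a visited point $v$ *light* if $\sum_{i\in G}w_v(i)^\lambda\le2j2^\lambda$. By (2), this sum has expectation at most $|G|\le j2^\lambda$. By Markov's inequality, $v$ is light with probability at least $1/2$. Fix groups for which at least $N/2$ visited points are light.

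Let $v$ be light and let $x$ be in its class. Then $D(v,x)\subseteq G$ and $|D(v,x)|\le2j$. The inequality $z\le2+2^{1-\lambda}z^\lambda$ holds for all $z\ge0$, so

$$w_v(D(v,x))\le4j+2^{1-\lambda}\cdot2j2^\lambda=8j.\tag{7}$$

Since $8j\le k$, inequality (6) shows that the cut at $v$ removes its entire class. Each class thus contains at most one light visited point, and $N/2\le2^{\,n-j\rho}$. ∎

The next theorem completes the proof of (1).

**THEOREM 4.** *For $36\le k\le n/2$, Algorithm 3.2 returns an $\varepsilon$-optimal solution after at most $2^{\,n-\lambda\lfloor k/36\rfloor}\le2^{\,n-\lambda k/72}$ calls.*

*Proof.*

(i) *Correctness.* Some point of $C(j,\rho)$ is within distance $j$ of $x^*$. It therefore suffices to show, by induction on $d\le j$, that Search$(v,d)$ visits an $\varepsilon$-optimal point whenever $|D(v,x^*)|\le d$.

This is clear if $v$ is $\varepsilon$-optimal, and in particular if $d=0$. Otherwise let $D=D(v,x^*)$. Number the coordinates in the sorted order, and put $u_i=w_v(i)^\lambda$ and $u_{n+1}=0$. Hölder's inequality and Lemma 4 give

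$$\sum_{i\in D}u_i\ge\frac{w_v(D)^\lambda}{|D|^{\lambda-1}}>j\Big(\frac kj\Big)^\lambda\ge j\,36^\lambda\ge18j2^\lambda=\frac na.\tag{8}$$

Let $t_r=|D\cap\{1,\dots,r\}|$. If $t_r\le r/a$ for every $r$, then summation by parts and (2) give

$$\sum_{i\in D}u_i=\sum_{r=1}^n(u_r-u_{r+1})\,t_r\le\frac1a\sum_{i=1}^nu_i\le\frac na,$$

contrary to (8). So $r<at_r$ for some $r$.

The set $D\cap\{1,\dots,r\}$ is then nonempty, and it is one of the subsets flipped in (c), with $t=t_r$. The resulting point is within distance $d-t_r$ of $x^*$, and the induction hypothesis applies.

(ii) *Number of calls.* Since $k2^\lambda\le n$, we have $a\ge2$. Step (c) tries at most $(ea)^t\le(3a)^t$ subsets of size $t$. We claim that Search$(v,d)$ makes at most $(9a)^d$ calls. This holds for $d=0$, and for $d\ge1$ it follows by induction from

$$1+\sum_{t=1}^d(3a)^t(9a)^{d-t}\le1+\tfrac12(9a)^d\le(9a)^d.$$

Since $2^\rho>n/(2j)$, the total number of calls is at most

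$$2^{\,n-j\rho}(9a)^j\le2^n(18ja/n)^j=2^{\,n-\lambda j}.\qquad ∎$$

## 4. Further consequences

In Corollaries 1–3, $S$ is the set of Theorem 1, and $\varphi,\varphi_x$ are the functions built from it in Lemma 3.

### 4.1. THE BOOLEAN PENALTY AND INTEGRALITY TOLERANCES

A single approximate evaluation of the penalty of [11] obeys essentially the same bounds as the whole constrained problem.

**COROLLARY 1.** *Let $0<k\le n/2$. Estimating one value $h(t)$ within $\varepsilon/2$, with probability at least $2/3$, requires at least $\frac13 2^{\,n-136\lambda k}$ calls in the worst case. The number of calls in Theorem 3 suffices.*

*Proof.* Take $m=1$, $F_1=0$ and $t=0$. Then $h(0)>\varepsilon$ for $f=\varphi$, and $h(0)=0$ for $f=\varphi_x$. So the probabilities that the estimate exceeds $\varepsilon/2$ differ by at least $1/3$ between the two cases. For uniformly random $x\in S$, the runs with $N$ calls on $\varphi$ and $\varphi_x$ differ with probability at most $N/|S|$. Hence $N\ge|S|/3$.

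For the upper bound, apply Algorithm 3.1 to the unconstrained problem defining $h(t)$, and subtract $\varepsilon/2$ from the value found. ∎

The algorithm of [3] saves a term of order $\alpha n$ in the exponent. No method that uses only separation can improve this order.

**COROLLARY 2.** *Let $0<\alpha<1/2$. Suppose a polytope $K\subseteq[0,1]^n$ contains a 0–1 point and is given by a separation oracle. Finding, with probability at least $2/3$, a point of $K$ with all coordinates within $\alpha$ of $\{0,1\}$ requires at least $\frac23 2^{(1-136\alpha)n}-1$ calls in the worst case.*

*Proof.* Take $p=\infty$, $L=1$ and $\varepsilon=\alpha$, so that $k=\alpha n$ and $\lambda=1$. The polytope $K_x=\{y\in[0,1]^n:\varphi_x(y)=0\}$ contains $x$.

One call to the oracle for $\varphi_x$ simulates a separation call for $K_x$. If $y\in K_x$ and $\|y-c\|_\infty\le\alpha$ with $c\in B^n$, then $\varphi_x(c)\le\alpha$. So rounding the output gives an $\varepsilon$-optimal point for $\varphi_x$. The count in Lemma 3 now applies, with the run on $\varphi$ stopped after $N$ calls if necessary. ∎

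### 4.2. POLYHEDRAL APPROXIMATION

The same exponent governs the size of an outer approximation, even when the function is completely known.

**COROLLARY 3.** *Let $0<k\le n/2$. Let $P$ be the least integer such that every convex $L$-Lipschitz $f$ admits $P$ affine functions, each at most $f$ on $[0,1]^n$, whose maximum is at least $f-\varepsilon$ on $B^n$. Then*

$$\frac{2^{\,n-136\lambda k}}{n+1}\le P\le2^{\,n+1-\lfloor\lambda\rfloor\lfloor k/16\rfloor}.$$

*Proof.*

(i) Let $\psi$ be affine with $\psi\le\varphi$ on $[0,1]^n$. As $\ell$ ranges over the pieces of $\varphi$, the convex sets $\{y\in[0,1]^n:\ell(y)<\psi(y)\}$ have empty intersection. By Helly's theorem, $\psi$ is bounded on $[0,1]^n$ by the maximum of at most $n+1$ pieces. By (5), $\psi$ is then positive at no more than $n+1$ points of $S$. Since $\varphi-\varepsilon>0$ on $S$, we get $P\ge|S|/(n+1)$.

(ii) Given $f$, repeatedly add a tangent plane at a 0–1 point where the error still exceeds $\varepsilon$. If $x$ is chosen after $v$, convexity gives

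$$\varepsilon<f(x)-f(v)-\langle g(v),x-v\rangle\le\langle g(x)-g(v),x-v\rangle.$$

By (6), $w_x(D(x,v))+w_v(D(x,v))>k$.

Now repeat the proof of Theorem 3 with $j=\lfloor k/16\rfloor$. By (7), two light points in the same class would make this sum at most $16j\le k$. So each class contains at most one light chosen point, and the bound follows. ∎

### 4.3. LARGE TOLERANCES

Theorem 2 is informative when $\lambda k<n/136$. At the other end of the range, rounding an optimum of the continuous relaxation achieves $k=n/2$. The last theorem describes the complexity near this value. Its upper bound adapts the random walks of [3, 15].

**THEOREM 5.** *Let $1<p<\infty$ and $k=n/2-u$, with $0\le u<n/2$. Then*

$$\tfrac23\,e^{2u^2/n}-1\ \le\ N_{\rm ran}\ \le\ O(n^4)\,2^{\,4(pu+1)^2/n}.$$

*Proof.*

(i) By Hoeffding's inequality [8], a Hamming ball of radius $k$ has at most $b=2^ne^{-2u^2/n}$ points. So $B^n$ is $b$-separated with all-ones weights, and Lemma 3 gives the lower bound.

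(ii) One run of the algorithm starts at a uniformly random point of $B^n$ and makes $2(n+1)^2$ steps, querying every point it reaches. At $v$, it flips coordinate $i$ with probability proportional to $w_v(i)^q$. If $w_v=0$, it flips an arbitrary coordinate.

Put $d=\lfloor\frac n2(2k/n)^p\rfloor$. Since $p(q-1)=q$, we have $d^{\,q-1}\le2k^q/n$. Suppose that $v$ is not $\varepsilon$-optimal and $|D(v,x^*)|\le d$. By Lemma 4 and Hölder's inequality, the step moves towards $x^*$ with probability at least $k^q/(nd^{\,q-1})\ge1/2$.

Suppose the run starts at distance $d$ from $x^*$. Consider a symmetric random walk started at $d$ and absorbed at $0$ and $d+1$. We can couple the two so that the distance to $x^*$ is at most the position of the walk, until the walk is absorbed or an $\varepsilon$-optimal point is met.

The walk is absorbed at $0$ with probability $1/(d+1)$, and its expected duration is $d$. By Markov's inequality, it lasts more than $2(n+1)^2$ steps with probability at most $1/(2(n+1))$. So the run succeeds with probability at least $1/(2(n+1))$.

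Bernoulli's inequality gives $0\le n-2d\le2(pu+1)$. The binary entropy satisfies $H(\beta)\ge4\beta(1-\beta)$. Hence the run starts at distance $d$ with probability

$$2^{-n}\binom nd\ge\frac{2^{-n(1-H(d/n))}}{n+1}\ge\frac{2^{-4(pu+1)^2/n}}{n+1}.$$

Thus $O(n^2)\,2^{4(pu+1)^2/n}$ independent runs suffice, after which we return the best visited point. ∎

In the Euclidean case, $u^2/n=(\sqrt n/2-\varepsilon/L)^2$. So for $\varepsilon\le L\sqrt n/2$, a randomized algorithm with polynomially many calls exists if and only if

$$\varepsilon/L\ \ge\ \sqrt n/2-O(\sqrt{\log n}).$$

## 5. Conclusion

For $36\le k\le n/2$, the first-order oracle complexity of convex Lipschitz 0–1 programming is $2^{\,n-\Theta(\lambda k)}$ in every $\ell_p$ norm, with absolute constants. Randomization, fractional queries and unlimited computation can improve the saving in the exponent only by a constant factor over a deterministic polynomial-space search.

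The constants in (1) are far apart, and we have not determined the sharp one. The hard functions have exponentially many pieces, so the lower bounds do not apply to algorithms that exploit a short explicit description of the problem. We also leave open whether the same saving is possible for general integer variables.
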